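# Sharp Thresholds for Furthest Neighbor Coresets in $\ell_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In any metric, two points of a data set suffice to answer every furthest neighbor query within a factor of 3 (Indyk, 2000). We ask what a few more points can achieve in a given norm. For $\ell_p$ with $1\le p<\infty$, the answer is

$$\kappa_p=\sup_{u\ge0}\left(\frac{1+\cosh pu}{1+\sinh^p u}\right)^{1/p}.$$

Every $n$-point set in $\ell_p^d$ contains at most $d+1$ points that achieve the factor $\kappa_p$ for all queries, and $O_p(1/\epsilon^2)$ points that achieve $\kappa_p+\epsilon$. For fixed $p$ and any fixed factor below $\kappa_p$, every data structure needs $\Omega(\min\{n,2^{\Omega(d)}\})$ bits in the worst case. The supremum of $\kappa_p$ over all $p$ is $1+\sqrt2$.

For fixed $p$ and $\epsilon$, we attain $\kappa_p+\epsilon$ deterministically in one pass, storing a constant number of vectors. We also give a polynomial time Las Vegas algorithm that attains $1+\sqrt2$ with $O(d)$ points, uniformly in $p$. The main tool is a sharp variance inequality for real $\ell_p$ spaces.

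## 1 Introduction

In the $c$-approximate furthest neighbor problem we preprocess a set $P$ of $n$ points. Given a query $q$, we must return a point of $P$ whose distance from $q$ is within a factor $c$ of the largest. Indyk [9] reduced this problem in Hamming space to nearest neighbor search by complementing the query. He also observed that for $c=3$ no search is needed: in any metric space, one can discard all but two points of $P$. Nearest neighbor search has no such shortcut, since each data point is the only valid answer to some query.

In Euclidean space, keeping more points lowers the factor to $\sqrt2$. Goel, Indyk and Varadarajan [6] achieve this with the at most $d+1$ points that support the smallest enclosing ball. Agarwal and Sharathkumar [1] achieve $\sqrt2+\epsilon$ in one pass with $\mathrm{poly}(1/\epsilon)$ points; see [8] for improved bounds. Below $\sqrt2$, essentially the whole input must be remembered [1, 13]. The same threshold governs the recent dynamic algorithms of [7].

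For $1\le p\le2$, the Euclidean upper bound transfers through Schoenberg's embedding [14] and gives $2^{1/p}+\epsilon$. No such embedding exists for $p>2$. In that range we know of no published factor below 3 that uses only $\mathrm{poly}(d)$ points. Since every finite metric embeds almost isometrically into $\ell_p$ for large $p$, one might expect the right factor to approach 3. It does not.

**Our results.** We determine the threshold $\kappa_p$ for every finite $p$. It satisfies

$$\kappa_p=2^{1/p}\ \ (p\le2),\qquad \kappa_4=10^{1/4},\qquad \kappa_p<1+\sqrt2,\qquad \lim_{p\to\infty}\kappa_p=1+\sqrt2 .$$

Call $S\subseteq P$ a *$c$-coreset* if it contains a $c$-approximate furthest neighbor of every $q\in\mathbb R^d$. For finite $P\subset\ell_p^d$ we show the following.

- There is a $\kappa_p$-coreset of size at most $d+1$, and a $(\kappa_p+\epsilon)$-coreset of size $O_p(1/\epsilon^2)$ (Theorem 2). This proof is not algorithmic.
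- For fixed $p$, a $(\kappa_p+\epsilon)$-coreset of size $\mathrm{poly}(1/\epsilon)$ can be found deterministically in time $\mathrm{poly}(1/\epsilon)\,nd\log n$ (Theorem 4). One of size $2^{\mathrm{poly}(1/\epsilon)}$ can be maintained under insertions (Theorem 5).
- For every $p\in[1,\infty]$, a Las Vegas algorithm finds a $(1+\sqrt2)$-coreset of size $O(d)$ in expected time $\mathrm{poly}(d)\,n\log n$. Here no constant depends on $p$ (Theorem 3).
- For fixed $p$ and $c<\kappa_p$, any data structure, even a randomized one, needs $\Omega(\min\{n,2^{\Omega(d)}\})$ bits of total memory (Theorem 6). Thus neither $\kappa_p$ nor $1+\sqrt2$ can be lowered.

In our hard instances the query is the negative of a data point, which is the analogue of the complement in [9]. We show that such instances determine the optimal coreset size in *every* $d$-dimensional norm, up to a factor $\tilde O(d/\epsilon)$ in size and an additive $\epsilon$ in approximation (Theorem 7).

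Our main inequality also has a probabilistic consequence. Naor and Oleszkiewicz [12] asked for the best constant $B$ in

$$\inf_z\ \mathbb E\big[\|X-z\|^p+\|Y-z\|^p\big]\le B\,\mathbb E\|X-Y\|^p \tag{1}$$

for independent random vectors in a Lebesgue space. For the $L_p$ norm they found it when $p\le2$ and gave upper bounds when $p>2$. We show that in real $\ell_p^d$ it equals $2^{1-p}\kappa_p^p$ for all $p$ (Theorem 1). At $p=4$ this is $5/4$, where their bound is $9/4$.

**Our techniques.** The Euclidean results rest on the variance identity $\mathbb E\|X-q\|^2=\mathbb E\|X-z\|^2+\|z-q\|^2$, where $z=\mathbb EX$. In $\ell_p$ one must first choose a center $z$. The mean balances the signed first powers of the coordinates of $X-z$, and the center of the smallest enclosing ball balances their signed $(p-1)$-st powers. We balance the signed $(p/2)$-th powers. This is the Mazur map, which has been used for nearest neighbor search in $\ell_p$ at the price of some distortion [2]. Here it yields the optimal constant.

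We prove the variance inequality from a pointwise inequality whose cross term has mean zero, a method also used in [4, 12]. Our center is not defined by minimizing a radius, so a fixed point argument replaces the smallest ball of [6]. The algorithms replace the fixed point by multiplicative weights or, in the streaming case, by a collection of balls in the spirit of [1].

## 2 Preliminaries

**Notation:** Unless stated otherwise, $1\le p<\infty$, $\|\cdot\|$ is the $\ell_p$ norm on $\mathbb R^d$, $n=|P|\ge2$, and $\epsilon,\eta\in(0,1/2]$. We put

$$K=\kappa_p^p,\qquad B=2^{1-p}K,\qquad \lambda=1+\sqrt2,\qquad \bar p=\max\{p,2\}.$$

Let $f(t)=\mathrm{sgn}(t)|t|^{p/2}$. We apply $f$ to vectors coordinatewise, so that $\|f(x)\|_2^2=\|x\|^p$. The symbol $\mathbb E_\mu$ denotes expectation over $X\sim\mu$, and all distributions on $\mathbb R^d$ have finite support. Running times count operations on reals, including powers, logarithms and rounding.

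Let $F(q)=\max_{x\in P}\|x-q\|$. We call $P$ *normalized* if $0\in P$ and $F(0)=1$. This can be arranged by translating and scaling, and it implies $F(q)\ge1/2$ for all $q$.

**Definition 1 ($c$-coreset)** *A set $S\subseteq P$ is a $c$-coreset if $F(q)\le c\max_{s\in S}\|s-q\|$ for all $q\in\mathbb R^d$.*

**Definition 2 ($c$-FNS structure)** *A $c$-FNS structure encodes any set $P$ of at most $n$ points as a bit string. Given only this string and a query $q$, it outputs, with probability at least $2/3$, a point $x\in P$ with $\|x-q\|\ge F(q)/c$. Shared random bits are free.*

A $c$-coreset $S$ answers every query in time $O(d|S|)$ by a scan. We use two standard results.

**Fact 1 ([3, Theorem 2.2])** *Let $g_1,\dots,g_T:P\to[0,W]$ be arbitrary. Let $\mu_t(x)$ be proportional to $\exp(\beta\sum_{s<t}g_s(x))$, where $\beta=W^{-1}\sqrt{8\ln n/T}$. Then for every $x\in P$,*

$$\frac1T\sum_{t}\big(g_t(x)-\mathbb E_{\mu_t}g_t(X)\big)\le W\sqrt{\frac{\ln n}{2T}}.$$

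**Fact 2 ([11])** *If any one bit of an $N$-bit string can be recovered from a randomized encoding with probability $2/3$, then the encoding has $\Omega(N)$ bits in the worst case, even with shared randomness.*

We next collect the properties of the constant.

**Lemma 1** *We have $K\ge\max\{2,2^{p-1}\}$ and $\frac14\lambda^p\le K\le\frac56\lambda^p$. Moreover, $K=2$ for $p\le2$, and $K=10$ for $p=4$.*

**Proof.** The ratio $(1+\cosh pu)/(1+\sinh^pu)$ equals 2 at $u=0$ and tends to $2^{p-1}$ as $u\to\infty$.

For $p\le2$, subadditivity of $t^{p/2}$ gives $2\sinh(pu/2)\le(2\sinh u)^{p/2}\le2\sinh^{p/2}u$. Hence $1+\cosh pu=2+2\sinh^2(pu/2)\le2(1+\sinh^pu)$, and $K=2\le\frac56\lambda^p$.

Let $u_0=\ln\lambda$, so that $\sinh u_0=1$. Put $C=1+\cosh pu_0=\frac12\lambda^p(1+\lambda^{-p})^2$. The ratio equals $C/2\ge\lambda^p/4$ at $u_0$, and it is at most $C$ for $u\le u_0$. For $u\ge u_0$ it is at most

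$$\frac{1+\cosh pu}{\sinh^pu}=2^{p-1}\frac{(1+e^{-pu})^2}{(1-e^{-2u})^p},$$

which is decreasing and equals $C$ at $u_0$. So $K\le C$, and $C<0.7\lambda^p$ when $p\ge2$.

For $p=4$ and $y=\sinh^2u$, the ratio is $2(1+2y)^2/(1+y^2)$. By Cauchy–Schwarz this is at most 10, with equality at $y=2$. ∎

In particular, $\kappa_p\ge\sqrt2$ and $B\le2^p$.

## 3 Coresets from balanced centers

The construction has three steps:

1. Prove an inequality for two real numbers, with a cross term of product form.
2. Give each distribution a center at which the cross term averages to zero.
3. Find a distribution supported on the points of $P$ that are furthest from its own center.

**Two numbers.** The following replaces the expansion of $(a+b)^2$.

**Lemma 2** *For all real $a,b$,*

$$|a|^p+|b|^p+2(K-1)f(a)f(b)\le B\,|a+b|^p .$$

**Proof.** By continuity, symmetry and homogeneity we may take $a=e^u$ and $b=\pm e^{-u}$ with $u\ge0$. For $b<0$ the claim reads $1+\cosh pu\le K(1+\sinh^pu)$, which holds by the definition of $K$. For $b>0$ it reads

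$$\cosh pu-1\le K(\cosh^pu-1). \tag{2}$$

If $p\le2$, concavity gives $\cosh(pu/2)\le\cosh^{p/2}u$. Then (2) follows from $\cosh pu-1=2\cosh^2(pu/2)-2$.

Let $p\ge2$. Both sides of (2) vanish at $u=0$, so we compare derivatives. Since $K\ge2^{p-1}$, it suffices to show $a^p-b^p\le(a+b)^{p-1}(a-b)$ for $a\ge b>0$. After scaling to $a+b=1$, rearranging and dividing by $ab$, this becomes

$$\frac{1-b^{p-1}}{1-b}\le\frac{1-a^{p-1}}{1-a},$$

which holds because $t^{p-1}$ is convex. ∎

Summing over coordinates, we get for all $x,z,q\in\mathbb R^d$

$$\|x-z\|^p+\|z-q\|^p+2(K-1)\langle f(x-z),f(z-q)\rangle\le B\|x-q\|^p. \tag{3}$$

**The center.** Let $\mu$ be a distribution. For each coordinate $i$, the function $t\mapsto\mathbb E_\mu f(X_i-t)$ decreases strictly and continuously from $+\infty$ to $-\infty$. Hence there is a unique point $z_\mu$ with $\mathbb E_\mu f(X-z_\mu)=0$, and it depends continuously on the weights of $\mu$. Averaging (3) gives the variance inequality

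$$\mathbb E_\mu\|X-z_\mu\|^p+\|z_\mu-q\|^p\le B\,\mathbb E_\mu\|X-q\|^p\qquad\text{for all }q. \tag{4}$$

Averaging (4) over $q=Y$ proves (1).

To see that the constant is optimal, fix $u\ge0$ and put $\delta=1/(1+e^{pu})$. Let $Z$ equal $e^u$ with probability $\delta$ and $-e^{-u}$ otherwise, and let $Z'$ be an independent copy. We have $\delta e^{pu}=1-\delta$ and $2\delta(1-\delta)=1/(1+\cosh pu)$. Therefore

$$\mathbb E|Z|^p=1,\qquad \mathbb E\Big|\frac{Z+Z'}2\Big|^p=2\delta(1-\delta)(1+\sinh^pu)=\frac{1+\sinh^pu}{1+\cosh pu}. \tag{5}$$

Take $X=Z$ and $Y=-Z'$ on one coordinate axis. By convexity the left side of (1) equals 2, while $\mathbb E\|X-Y\|^p$ is $2^p$ times the last ratio in (5). Optimizing over $u$ completes the proof of our first theorem.

**Theorem 1** *Let $1\le p<\infty$ and $d\ge1$. The least constant for which (1) holds for all independent, finitely supported $X,Y$ in real $\ell_p^d$ is $2^{1-p}\kappa_p^p$.*

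**An enclosing ball.** Define the *excess* of a point $x$ over $\mu$ by

$$e_\mu(x)=\|x-z_\mu\|^p-\mathbb E_\mu\|X-z_\mu\|^p .$$

Since $\|x-q\|^p\le2^{p-1}(\|x-z_\mu\|^p+\|z_\mu-q\|^p)$, inequality (4) gives

$$\|x-q\|^p\le K\,\mathbb E_\mu\|X-q\|^p+2^{p-1}e_\mu(x)\qquad\text{for all }x,q. \tag{6}$$

So the support of a distribution $\mu$ on $P$ is a $\kappa_p$-coreset whenever $e_\mu\le0$ on $P$.

To find such a $\mu$ we use the map from Nash's proof of the existence of equilibria. It sends $\mu$ to

$$\mu'(x)=\frac{\mu(x)+\max\{e_\mu(x),0\}}{1+\sum_{y\in P}\max\{e_\mu(y),0\}} .$$

By Brouwer's theorem it has a fixed point $\mu$. Since $\mathbb E_\mu e_\mu(X)=0$, some $x$ has $\mu(x)>0$ and $e_\mu(x)\le0$. For this $x$, the equation $\mu'(x)=\mu(x)$ forces the denominator to be 1. Thus $e_\mu\le0$ on $P$, and consequently $e_\mu=0$ on the support of $\mu$.

Write $z=z_\mu$ and $R=F(z)$. All support points $x$ are at distance $R$ from $z$, and $0$ lies in the convex hull of their images $f(x-z)\in\mathbb R^d$. By Carathéodory's theorem, some distribution $\nu$ on at most $d+1$ of them also has center $z$. Then $e_\nu=e_\mu\le0$ on $P$, so these points form a $\kappa_p$-coreset.

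To remove the dependence on $d$ we use Maurey's sampling argument. For independent samples $s_1,\dots,s_k$ from $\mu$, the vector $\frac1k\sum_jf(s_j-z)$ has expected squared Euclidean norm $R^p/k$. Fix samples for which the squared norm is at most this value. For any $q$, put $r=\|z-q\|$. Averaging (3) and applying Cauchy–Schwarz gives

$$\frac Bk\sum_j\|s_j-q\|^p\ \ge\ R^p+r^p-\frac{2(K-1)(Rr)^{p/2}}{\sqrt k}\ \ge\ \Big(1-\frac K{\sqrt k}\Big)(R^p+r^p).$$

Also $F(q)^p\le2^{p-1}(R^p+r^p)$. For $k>K^2$, the samples therefore achieve the factor $\kappa_p(1-K/\sqrt k)^{-1/p}$. We have shown:

**Theorem 2** *For $1\le p<\infty$, every finite $P\subset\ell_p^d$ has a $\kappa_p$-coreset of size at most $d+1$, and a $(\kappa_p+\epsilon)$-coreset of size $O(\kappa_p^{2p}/\epsilon^2)$.*

## 4 Algorithms for finding coresets

We first compute a good distribution on $P$ and then shrink its support in two different ways. Until the streaming algorithm, $P$ is normalized.

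**Computing centers.** Let $\mu$ be supported on the unit ball, and let $\sigma_i^p=\mathbb E_\mu|X_i|^p$, so that $\|\sigma\|\le1$. Inequality (4) in dimension one, with $q=0$, shows that the $i$-th coordinate of $z_\mu$ lies in $[-2\sigma_i,2\sigma_i]$. In particular $\|z_\mu\|\le2$.

With $O(\log(1/\gamma))$ bisection steps per coordinate we find a point of norm at most 2 within distance $\gamma$ of $z_\mu$. From it we can evaluate $\|x-z_\mu\|^p$, for any $\|x\|\le1$, with error at most $p3^{p-1}\gamma$. The computed value lies in $[0,3^p]$.

**Weights.** Put $\alpha=\eta4^{-p}$ and $T=\lceil9^p\alpha^{-2}\ln n\rceil$. Run the rule of Fact 1, where $g_t(x)$ is $\|x-z_{\mu_t}\|^p$ evaluated with error at most $\alpha/2$. Then $\frac1T\sum_te_{\mu_t}(x)\le2\alpha$ for all $x\in P$.

Let $\bar\mu=\frac1T\sum_t\mu_t$, and average (6) over $t$. Since $2^{p-1}\cdot2\alpha=\eta2^{-p}\le\eta F(q)^p$, we obtain

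$$(1-\eta)F(q)^p\le K\,\mathbb E_{\bar\mu}\|X-q\|^p\qquad\text{for all }q. \tag{7}$$

The computation is deterministic and takes time $2^{O(p)}\eta^{-2}\log(1/\eta)\,nd\log n$.

**Sampling with verification.** Let $k=2d/\eta^2$. Draw $N$ independent samples from $\bar\mu$, where $N$ is Poisson with mean $k$. Let $\nu$ be the measure that gives each sample weight $1/k$. For each of the $2d$ signed coordinate directions $v$, let $x_v\in P$ maximize $\langle v,x\rangle$, and put

$$\Delta_v=\max_H\big(\bar\mu(H)-(1+\eta)\nu(H)\big)\ \ge 0 .$$

Here $H$ ranges over the halfspaces $\{x:\langle v,x\rangle\ge a\}$. Let $w$ be the measure $(1+\eta)\nu$ with an additional weight $\Delta_v$ on each $x_v$.

Any such halfspace that meets $P$ contains $x_v$. Hence $w(H)\ge\bar\mu(H)$ for all of them. The identity

$$|x_i-q_i|^p=\int_0^\infty pt^{p-1}\big(\mathbf 1[x_i\ge q_i+t]+\mathbf 1[x_i\le q_i-t]\big)\,dt$$

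then gives $\sum_xw(x)\|x-q\|^p\ge\mathbb E_{\bar\mu}\|X-q\|^p$ for every $q$. By (7), the support of $w$ is a coreset with factor $\kappa_p\,(w(P)/(1-\eta))^{1/p}$, whatever the outcome of the sampling.

It remains to bound the total weight $w(P)$. Fix $v$. We can generate the values $\langle v,x\rangle$ of the samples by applying the decreasing quantile function to a Poisson process of rate $k$ on $[0,1]$. If $N(t)$ is its counting function, then $k\nu(H)=N(\bar\mu(H))$. So $\Delta_v\le\sup_tY(t)$, where $Y(t)=t-(1+\eta)N(t)/k$.

For $\theta=\eta k/(1+\eta)$ we have

$$\mathbb E\,e^{\theta Y(t)}=\exp\big(t(\theta-k(1-e^{-\eta}))\big)\le1 .$$

As $Y$ has stationary independent increments, $e^{\theta Y(t)}$ is a supermartingale. The maximal inequality gives $\Pr[\Delta_v>\tau]\le e^{-\theta\tau}$. Thus $\mathbb E\sum_v\Delta_v\le2d/\theta\le2\eta$.

By the inequalities of Markov and Chebyshev, with probability at least $1-\frac12-\frac18$ we have both $\sum_v\Delta_v\le4\eta$ and $N\le(1+2\eta)k$. In that case $w(P)\le1+9\eta$. Both conditions can be checked after sorting the coordinates, and we repeat until they hold. The resulting factor is at most $\kappa_p((1+9\eta)/(1-\eta))^{1/p}$.

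For $\eta=1/100$ this factor is below $\lambda$, by Lemma 1. If $p\le\log_\lambda d$, the term $2^{O(p)}$ in the running time is polynomial in $d$. For larger $p$, including $p=\infty$, we simply output the points $x_v$. They contain an exact furthest neighbor in $\ell_\infty$, so they achieve the factor $d^{1/p}\le\lambda$ in $\ell_p$. This proves:

**Theorem 3** *For $1\le p<\infty$, a Las Vegas algorithm finds a $(\kappa_p+\epsilon)$-coreset of size $O(d/\epsilon^2)$ in expected time $2^{O(p)}\mathrm{poly}(1/\epsilon)\,nd\log n$. For $1\le p\le\infty$, a Las Vegas algorithm finds a $(1+\sqrt2)$-coreset of size $O(d)$ in expected time $\mathrm{poly}(d)\,n\log n$. All implied constants are absolute.*

**Removing the dimension.** The next lemma lets us compare two distributions through their means in a Hilbert space.

**Lemma 3** *There are an integer $h=O_p(\eta^{-\bar p-1}\log(1/\eta))$ and a map $\phi$ from the unit ball of $\ell_p^d$ to $\ell_2$ with the following properties. Each $\phi(x)$ satisfies $\|\phi(x)\|_2^2\le2$ and has at most $d+1$ nonzero entries, computable in time $O(d)$. If distributions $\mu,\nu$ on the unit ball satisfy $\|\mathbb E_\mu\phi-\mathbb E_\nu\phi\|_2^2\le8/h$, then*

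$$\big|\mathbb E_\mu\|X-q\|^p-\mathbb E_\nu\|X-q\|^p\big|\le3\eta\qquad\text{whenever }\|q\|\le6 .$$

**Proof.** Let $\tau$ be $\eta$ times a small constant depending on $p$, and let $\Gamma=\{\pm(1+\tau)^j:j\in\mathbb Z\}$. Round each nonzero coordinate of $x$ towards zero into $\Gamma$. The result $\tilde x$ satisfies $\|x-\tilde x\|\le\tau$, so rounding changes $\|x-q\|^p$ by $O_p(\tau)$.

Put $g(a,b)=|a-b|^p-|a|^p-|b|^p$. Then

$$\|\tilde x-q\|^p=\|q\|^p+\|\tilde x\|^p+\sum_ig(\tilde x_i,q_i).$$

By the mean value theorem, $|g(a,b)|=O_p(\min\{|a|,|b|\}\max\{|a|,|b|\}^{p-1})$. Call nonzero $a,b$ *comparable* if $\rho=\max\{|a/b|,|b/a|\}\le1/\tau$. For comparable pairs, the bound on $g$ gives

$$g(a,b)^2/|a|^p=O_p(\rho^{p-2})|b|^p=O_p(\tau^{2-\bar p})|b|^p .$$

For all other pairs it gives $|g(a,b)|=O_p(\tau)(|a|^p+|b|^p)$.

Index the coordinates of $\ell_2$ by a symbol $0$ and the pairs $(i,a)\in[d]\times\Gamma$. Define two vectors, with all unspecified entries zero:

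- $\phi(x)$ has entry $\|\tilde x\|^p$ at $0$, and entry $|\tilde x_i|^{p/2}$ at $(i,\tilde x_i)$ whenever $\tilde x_i\ne0$;
- $\psi(q)$ has entry $1$ at $0$, and entry $g(a,q_i)/|a|^{p/2}$ at $(i,a)$ whenever $a$ and $q_i$ are comparable.

The stated properties of $\phi(x)$ are immediate. Moreover, $\|x-q\|^p$ differs from $\|q\|^p+\langle\phi(x),\psi(q)\rangle$ by $O_p(\tau)$, which is at most $\eta$ by the choice of $\tau$.

Each $q_i$ is comparable to $O(\tau^{-1}\log(1/\tau))$ elements of $\Gamma$. Hence $\|\psi(q)\|_2\le A$ for all $\|q\|\le6$, where $A^2=O_p(\eta^{1-\bar p}\log(1/\eta))$. The two expectations differ by at most $2\eta+A\sqrt{8/h}$, so we take $h=\lceil8A^2/\eta^2\rceil$. ∎

Let $m=\mathbb E_{\bar\mu}\phi$. For $j=1,\dots,h$, choose $s_j\in P$ with

$$\Big\langle\phi(s_j)-m,\ \sum_{i<j}(\phi(s_i)-m)\Big\rangle\le0 .$$

Such a point exists because the inner product has mean zero under $\bar\mu$. Each step adds at most 8 to the squared norm of the sum. So $\bar\mu$ and the uniform distribution on $s_1,\dots,s_h$ satisfy the hypothesis of Lemma 3.

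For $\|q\|\le6$, inequality (7) now gives $(1-\eta)F(q)^p\le K\max_j\|s_j-q\|^p+3K\eta$. As $F(q)\ge1/2$, the factor is $\kappa_p+O_p(\eta)$. For $\|q\|>6$, every point of $P$ achieves the factor $7/5<\kappa_p$. After the nonzero entries of all $\phi(x)$ are sorted, each step takes time $O(nd)$. Rescaling $\eta$, we obtain:

**Theorem 4** *For fixed $1\le p<\infty$, a $(\kappa_p+\epsilon)$-coreset of size $O_p(\epsilon^{-\bar p-1}\log(1/\epsilon))$ can be computed deterministically in time $\mathrm{poly}(1/\epsilon)\,nd\log n$. The polynomial depends on $p$.*

**One pass.** Suppose first that all arriving points lie in the unit ball. We keep a list $s_1,s_2,\dots$ of input points. A *block* is an index interval $I=\{j2^i+1,\dots,(j+1)2^i\}$ all of whose positions are filled. We identify a block with the uniform distribution on its points. For each block we store its center and the value $\mathbb E_I\|X-z_I\|^p$, accurately enough to evaluate $e_I$ on the unit ball with error at most $\eta$.

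An arriving point $x$ is discarded if its computed excess over some block is at most $4\eta$. Otherwise it is appended to the list. By (6), every point $x$ seen so far satisfies

$$\|x-q\|^p\le K\max_j\|s_j-q\|^p+5\cdot2^{p-1}\eta\qquad\text{for all }q. \tag{8}$$

An energy increment argument shows that the list never reaches length $2^h$. Suppose it does, and let $m_I=\mathbb E_I\phi$. A block with left half $I$ and right half $J$ satisfies

$$\tfrac12\big(\|m_I\|_2^2+\|m_J\|_2^2\big)-\|m_{I\cup J}\|_2^2=\tfrac14\|m_I-m_J\|_2^2 .$$

Average this over the blocks of each length $2,4,\dots,2^h$, and add the results. The left sides telescope to at most 2, so some pair of halves has $\|m_I-m_J\|_2^2\le8/h$. Lemma 3 with $q=z_I$ gives $\mathbb E_Je_I(X)\le3\eta$. But every point of $J$ was appended after $I$ was complete, so its excess over $I$ is more than $3\eta$. This is a contradiction.

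For a general stream, keep the first point and treat it as the origin. Put every other point $x\ne0$ in class $j=\lceil\log_2\|x\|\rceil$, and run the procedure separately in each class on the points $2^{-j}x$. Let $R$ be the largest norm seen so far. Permanently drop all classes with $2^j\le\eta R$, which leaves $O(\log(1/\eta))$ classes.

We have $F(q)\ge R/2$. So a point in a dropped class is within $2\eta F(q)$ of the origin. In a remaining class, the additive term in (8) is multiplied by $2^{jp}\le(4F(q))^p$. The stored points therefore achieve the factor $\kappa_p+O_p(\eta)$, which proves:

**Theorem 5** *For fixed $1\le p<\infty$ and $\epsilon$, a deterministic algorithm maintains a $(\kappa_p+\epsilon)$-coreset of an insertion-only stream in $\ell_p^d$. It stores $\exp(O_p(\epsilon^{-\bar p-1}\log(1/\epsilon)))$ vectors and spends time $O_{p,\epsilon}(d)$ per point.*

## 5 Lower bounds and other norms

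For a norm on $\mathbb R^d$ and $c>1$, let $M(c)$ be the largest size of a set of unit vectors in which any two distinct members satisfy $\|y+y'\|<2/c$. Such sets arise in the study of Steiner minimal trees [5, 15, 16].

**Antipodal queries.** Take $N=\min\{n,M(c)\}$ such vectors $y_1,\dots,y_N$. Encode a string $b\in\{0,1\}^{N-1}$ as $P=\{y_N\}\cup\{y_i:b_i=1\}$.

The query $-y_i$ is at distance 2 from $y_i$ and at distance less than $2/c$ from all the other vectors. Hence a correct answer to it equals $y_i$ exactly when $b_i=1$. By Fact 2, a $c$-FNS structure needs $\Omega(N-1)$ bits. This is the indexing argument used in the Euclidean case [1, 13]. The same queries show that a $c$-coreset of $\{y_1,\dots,y_N\}$ must contain all $N$ points.

**Hard sets in $\ell_p$.** Let $1<c<\kappa_p$. Choose $u$ so that the last ratio in (5) is smaller than $c^{-p}$, and let $\delta$ be as there. Fix a small $\gamma>0$.

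By Hoeffding's inequality, two random subsets of $[d]$ of size $\lfloor\delta d\rfloor$ intersect in $(\delta^2\pm\gamma)d$ elements, except with probability $2^{-\Omega(d)}$. For large $d$, a union bound gives $2^{\Omega(d)}$ subsets in which every pair has this property. For each such set $A$, let $v_A$ equal $e^u$ on $A$ and $-e^{-u}$ elsewhere.

These vectors have equal norms. By (5), for $A\ne A'$,

$$\frac1d\|v_A\|^p=1+o(1),\qquad \frac1d\Big\|\frac{v_A+v_{A'}}2\Big\|^p\le\frac{1+\sinh^pu}{1+\cosh pu}+O_{p,u}(\gamma)+o(1).$$

For small enough $\gamma$, it follows that $M(c)\ge2^{\Omega(d)}$. We conclude:

**Theorem 6** *Fix $1\le p<\infty$ and $1<c<\kappa_p$. For all sufficiently large $d$, every $c$-FNS structure for $\ell_p^d$ uses $\Omega(\min\{n,2^{\Omega(d)}\})$ bits in the worst case. In particular, for each $1<c<1+\sqrt2$ this holds for every sufficiently large fixed $p$.*

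The hard data sets use only two coordinate values, so the bound is not an artifact of precision. The size $O(d)$ in the uniform part of Theorem 3 is also optimal. In $\ell_\infty^d$, the $d$ vectors with one entry 3 and all other entries $-1$ show that $M(c)\ge d$ for every $c<3$.

Outside the $\ell_p$ family, the factor 3 of [9] can be best possible. Swanepoel [15] showed that, for each $c<3$, some norms have $M(c)$ exponential in $d$. The sets above give a simple example. Use the values $3$ and $-1$, take $\delta$ small and $\gamma=\delta^2$, and let the norm be the sum of the $k=\lfloor\delta d\rfloor$ largest absolute entries. Each $v_A$ has norm $3k$, while each midpoint has norm $k+2|A\cap A'|=(1+O(\delta))k$.

**Arbitrary norms.** Finally we show that $M(c)$ also bounds the coreset size from above. The proof applies Turán's theorem to sums of vectors, an idea due to Katona [10], and then uses greedy set cover.

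Let $\|\cdot\|$ be any norm, let $P$ be normalized, and let $1<c\le3$ and $c'=c+\epsilon/2$. We keep the point $0$, which achieves the factor $1+\epsilon$ whenever $\|q\|\ge1/\epsilon$. Let $Q$ be an $(\epsilon/128)$-net in the ball of radius $1/\epsilon$, with $\ln|Q|=O(d\log(1/\epsilon))$.

It suffices to achieve the factor $c'$ on $Q$. Indeed, $F$ is 1-Lipschitz and at least $1/2$. So for any query $q$ in the ball, the answer to its nearest net point is at distance at least $(1/c'-\epsilon/32)F(q)\ge F(q)/(c+\epsilon)$ from $q$.

For $q\in Q$, let $x(q)$ be an exact furthest neighbor. Draw an arc from $q$ to $q'\ne q$ if $\|x(q)-q'\|\ge F(q')/c'$. Suppose there is no arc between $q$ and $q'$ in either direction. Write $x(q)-q=ry$ and $x(q')-q'=r'y'$, with $r=F(q)$, $r'=F(q')$ and unit vectors $y,y'$. Exchanging the two queries gives

$$\|ry+r'y'\|=\|(x(q)-q')+(x(q')-q)\|<\frac{r+r'}{c'} .$$

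Since $ry+r'y'=(r+r')\frac{y+y'}2+(r-r')\frac{y-y'}2$, it follows that

$$\Big\|\frac{y+y'}2\Big\|<\frac1{c'}+\frac{|r-r'|}{r+r'} .$$

The right side is at most $1/c$ if $r$ and $r'$ are within a factor $1+\epsilon/16$ of each other. On $Q$ the values of $F$ lie in $[1/2,\,1+1/\epsilon]$, which splits into $O(\epsilon^{-1}\log(1/\epsilon))$ such ranges. Hence every independent set has size at most $L=O(M(c)\,\epsilon^{-1}\log(1/\epsilon))$.

By Turán's theorem, any $m$ vertices span an undirected graph of average degree at least $m/L-1$. So one of them, say $q$, has at least $(m/L-1)/2$ outgoing arcs to the others. The point $x(q)$ then serves at least $m/(2L)$ of these $m$ queries, counting $q$ itself. Repeating this choice on the unserved queries exhausts $Q$ within $2L\ln|Q|+1$ steps. This gives our last theorem.

**Theorem 7** *For every norm on $\mathbb R^d$ and every $1<c\le3$, each finite set has a $(c+\epsilon)$-coreset of size $O(M(c)\,d\,\epsilon^{-1}\log^2(1/\epsilon))$. Conversely, some set has no $c$-coreset with fewer than $M(c)$ points, and every $c$-FNS structure uses $\Omega(\min\{n,M(c)\}-1)$ bits in the worst case.*

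## 6 Open problems

- Can the $d+1$ points of Theorem 2 be found in polynomial time?
- For fixed $p>2$, can a one-pass algorithm reach $\kappa_p+\epsilon$ while storing only $\mathrm{poly}(1/\epsilon)$ vectors?
- What are the thresholds for the Schatten norms?

## References

[1] P. K. Agarwal, R. Sharathkumar, "Streaming algorithms for extent problems in high dimensions", *Algorithmica*, 72 (2015).

[2] Y. Bartal, L.-A. Gottlieb, "Approximate nearest neighbor search for $\ell_p$-spaces ($2<p<\infty$) via embeddings", arXiv:1512.01775.

[3] N. Cesa-Bianchi, G. Lugosi, "Prediction, Learning, and Games", Cambridge University Press, 2006.

[4] D. C. Cox, J. H. B. Kemperman, "Sharp bounds on the absolute moments of a sum of two i.i.d. random variables", *Annals of Probability*, 11 (1983).

[5] Z. Füredi, J. C. Lagarias, F. Morgan, "Singularities of minimal surfaces and networks and related extremal problems in Minkowski space", in *Discrete and Computational Geometry*, DIMACS Series, 1991.

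[6] A. Goel, P. Indyk, K. Varadarajan, "Reductions among high dimensional proximity problems", SODA 2001.

[7] M. Hajiaghayi, M. Monemizadeh, "Finding the farthest in high dimensions: dynamic diameter and farthest-neighbor search", arXiv:2611.17050.

[8] M. M. Halldórsson, N. Matsakis, P. Veselý, "Streaming diameter of high-dimensional points", arXiv:2505.16720.

[9] P. Indyk, "Dimensionality reduction techniques for proximity problems", SODA 2000.

[10] G. O. H. Katona, "Graphs, vectors and probabilistic inequalities" (in Hungarian), *Matematikai Lapok*, 20 (1969).

[11] I. Kremer, N. Nisan, D. Ron, "On randomized one-round communication complexity", *Computational Complexity*, 8 (1999).

[12] A. Naor, K. Oleszkiewicz, "Moments of the distance between independent random vectors", arXiv:1905.01274.

[13] R. Pagh, F. Silvestri, J. Sivertsen, M. Skala, "Approximate furthest neighbor with application to annulus query", *Information Systems*, 64 (2017).

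[14] I. J. Schoenberg, "Metric spaces and positive definite functions", *Transactions of the AMS*, 44 (1938).

[15] K. J. Swanepoel, "Sets of unit vectors with small pairwise sums", arXiv:1006.1051.

[16] K. J. Swanepoel, "Vertex degrees of Steiner minimal trees in $\ell_p^d$ and other smooth Minkowski spaces", *Discrete & Computational Geometry*, 21 (1999).
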